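\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\renewcommand{\thecorollary}{T\arabic{theorem}.\arabic{corollary}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TV}{D_{\mathrm{TV}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Ind}{\mathbf{1}}

\title{Sharp Information-Theoretic Bounds on Confounding\\ in Arbitrary Causal Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much divergence between observational and interventional distributions unmeasured confounding can create in an arbitrary causal diagram. \citet{JK} bound the $f$-divergence for one outcome by a function $B_f(e)$ of the propensity score $e$. We show that all outcomes draw on one budget. There are shares of the independent sources of confounding, summing to one, such that an outcome exposed to a total share $\tau$ has divergence at most a radius $B_f(e,\tau)$. This radius equals $B_f(e)$ at $\tau=1$ and tends to zero with $\tau$. For the Kullback--Leibler, Hellinger and Jensen--Shannon divergences one can use the closed form $B_f(e^{\tau})$, which is attained at all outcomes simultaneously in every diagram. We characterize the generators $f$ for which this closed form is valid. For a single treatment variable, the general radius is attained up to one absolute constant, uniformly over all generators, diagrams and propensities. If each source affects at most $k$ of $d$ bounded outcomes, their average causal mean lies in an interval of width $O(\sqrt{k/d})$ at fixed $e$, whereas outcome-by-outcome bounds have width $1-e$. No sensitivity parameter is used.
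\end{abstract}

\section{Introduction}

Under unmeasured confounding, the observational law $P=P(Y\mid A=a,X=x)$ can differ from the interventional law $Q=P(Y\mid \mathrm{do}(A=a),X=x)$. The main theorem of \citet{JK} limits the difference through the propensity score $e=\Pr(A=a\mid X=x)$:
\begin{equation}\label{eq:JK}
D_f(P\|Q)\le B_f(e),\qquad B_f(p)\triangleq p f(1/p)+(1-p)f(0)\quad(p>0).
\end{equation}
(The letter $e$ always denotes the propensity; the exponential is written $\exp$.) For one confounded outcome, no smaller function of $e$ is valid. Most studies, however, record several outcomes, or one outcome for each member of a treated cluster. There \eqref{eq:JK} has two limitations:
\begin{enumerate}[label=\textbf{(Lim-\arabic*)},leftmargin=*]
\item \textbf{No use of the diagram:} The radius is the same whether the outcomes share one confounder or have many unrelated ones.
\item \textbf{No joint sharpness:} The bound does not say which outcomes can be distorted at the same time, or by how much.
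\end{enumerate}
Jung and Kang list the use of structural information as future work. We address both limitations, with four contributions:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item We prove a joint bound for every acyclic diagram, treatment set, pre-treatment covariate set and family of outcomes. It implies \eqref{eq:JK} for every $f$ (Thm.~\ref{thm:main}).
\item We show that its closed form is exact in every diagram, and we give a necessary and sufficient condition on $f$ for that form to hold (Thm.~\ref{thm:exact}).
\item For every $f$ and a single treatment variable, we show that our radius is attained up to an absolute constant (Thm.~\ref{thm:allf}). Neither smoothness of $f$ nor uniform overlap is needed.
\item We derive causal intervals that shrink as outcomes are added, and a lower bound on the width of any valid interval (Thm.~\ref{thm:causal}).
\end{enumerate}
Table~\ref{tab} shows the gain in the simplest case.

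\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Divergence & \citet{JK} & This paper & Attained\\
\midrule
Kullback--Leibler & $\log(1/e)$ & $(k/d)\log(1/e)$ & exactly\\
Hellinger & $1-\sqrt e$ & $1-e^{k/(2d)}$ & exactly\\
Jensen--Shannon & $B_{\mathrm{JS}}(e)$ & $B_{\mathrm{JS}}(e^{k/d})$ & exactly\\
$\chi^2$ & $(1-e)/(2e)$ & $(k/d)(1-e)/(2e)$ & exactly\\
Total variation & $1-e$ & $\min\{1-e,\frac me\sqrt{kL/(2d)}\}$ & up to a constant\\
Any $f$ & $B_f(e)$ & $B_f(e,k/d)$ & up to a constant\\
\bottomrule
\end{tabular}
\caption{Bounds on the average divergence of $d$ outcomes when each source confounds at most $k$ of them. Here $m=\min\{e,1-e\}$ and $L=\log(1/m)$. The last column holds in every regular diagram (Def.~\ref{def:source}) with one treatment vertex, and the constant is absolute.}\label{tab}
\end{table}

\subsection{Related Work}

\paragraph{Bounds for one outcome (Lim-1).} The bounds of \citet{Manski} and \eqref{eq:JK} place no restriction on selection. Tighter divergence bounds follow from a chosen sensitivity radius \citep{Jin} or a known bound on the entropy of the confounder \citep{Jiang}. \citet{Breunig} avoids such parameters. Under an information restriction that makes the treatment probability factor into a latent part and a covariate part, he replaces the propensity by its essential supremum over the covariates. We allow every selection mechanism compatible with the diagram, and our gain persists when the propensity is constant.

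\paragraph{Several outcomes (Lim-1).} \citet{Zheng} and \citet{Zhou} exploit confounders that are \emph{shared} by several outcomes, through factor or conditional independence models. Our gain comes from confounders that are not shared by all outcomes. \citet{Hansen} show that clustered assignment lowers sensitivity to hidden bias at a given value of a sensitivity parameter.

\paragraph{Information inequalities (Lim-2).} The entropy step in our upper bound is the chain-rule proof of Shearer's lemma \citep{Chung}, in the relative entropy form used by \citet{GLSS}; see also \citet{Finner}. Its combination with Pinsker's inequality appears in \citet{IMR}, and its $\chi^2$ analogue is the variance drop lemma of \citet{MB}. The Kullback--Leibler, $\chi^2$ and total variation upper bounds in Table~\ref{tab} are thus causal applications of known inequalities. Optimizing one divergence subject to another follows \citet{HV}. The closest work on attainability is \citet{HST}, who study how informative \emph{independent} signals can be about a common state and note a link with causal inference. They find the exact frontier for two signals and a binary state, and give information budgets for more signals. Their setting corresponds to outcomes with disjoint sets of confounders.

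\paragraph{Our novelty.} We allow arbitrary overlap between sets of confounders, and read these sets off an arbitrary diagram with covariates. To our knowledge, the exact region of Thm.~\ref{thm:exact}, the characterization of the generators for which it holds, and the matching bounds for all $f$ in Thms.~\ref{thm:main} and~\ref{thm:allf} are new.

\section{Problem Setup \& Preliminaries}

Let $\mathcal G$ be a directed acyclic graph on a finite set $V$ of observed and hidden variables. A structural causal model \citep{Pearl} assigns $v\leftarrow F_v(\mathrm{pa}(v),\epsilon_v)$ for each $v\in V$. The noises $\epsilon_v$ are independent, and all state spaces are standard Borel. We fix a nonempty set $A$ of treatments, a disjoint set $X$ of covariates, and outcomes $Y_1,\dots,Y_d$. Each outcome is a nonempty subset of $V\setminus(A\cup X)$, and outcomes may overlap. For values $a,x$, put
\[
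e\triangleq\Pr(A=a\mid X=x),\quad P_i\triangleq P(Y_i\mid A=a,X=x),\quad Q_i\triangleq P(Y_i\mid\mathrm{do}(A=a),X=x).
\]
Thus $Q_i$ is the law of the potential outcome $Y_i(a)$ given $X=x$. Upper bounds hold for almost every $x$. In our constructions, $x$ has positive probability. We write
\[
m\triangleq\min\{e,1-e\},\qquad L\triangleq\log(1/m),\qquad \ell(r)\triangleq r\log r-r+1 .
\]

\paragraph{f-Divergence.} A \emph{generator} is a continuous convex $f:[0,\infty)\to\mathbb R$ with $f(1)=0$, and $D_f(P\|Q)\triangleq\int f(dP/dQ)\,dQ$. We normalize as in \citet{JK}: $r\log r$ for Kullback--Leibler (KL), $\frac12(\sqrt r-1)^2$ for Hellinger, $\frac12(r-1)^2$ for $\chi^2$, $\frac12|r-1|$ for total variation (TV), and $\frac12\{r\log r-(r+1)\log\frac{r+1}2\}$ for Jensen--Shannon (JS).

\paragraph{Sources of confounding.} Conditioning on a covariate makes its causes dependent. The next definition merges such causes.

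\begin{definition}[\textbf{Sources}]\label{def:source}
Let $N(v)$ consist of $v$ and every vertex from which there is a directed path to $v$ with no vertex in $A\cup X$, except possibly $v$. The \emph{sources} are the classes of the finest partition of $V$ in which each $N(v)$, $v\in X$, lies within one class. Let $\cS$ be the set of sources that meet $\bigcup_{v\in A}N(v)$. Let $S_i$ be the set of members of $\cS$ that meet $\bigcup_{v\in Y_i}N(v)$; these sources \emph{confound} $Y_i$.

The diagram is \emph{regular} of degree $k$ if the $S_i$ have the same positive size and each source in their union lies in exactly $k$ of them. A \emph{share vector} is a probability vector $t$ on $\cS$, and $t(S)\triangleq\sum_{s\in S}t_s$.
\end{definition}

In the diagram of \citet{JK}, the only confounding source is $\{U,X\}$. Every set family $(S_i)$ arises from a \emph{two-layer diagram}. It has no covariates, one treatment vertex, hidden roots $U_s$, and edges $U_s\to A$, $A\to Y_i$, and $U_s\to Y_i$ for $s\in S_i$.

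\paragraph{Problem Statement.} Given $\mathcal G$ and $e$, we ask how large the $d$ divergences $D_f(P_i\|Q_i)$ can be simultaneously. Suprema over models range over all state spaces, mechanisms and strata with propensity $e$. Sharpness therefore refers to bounds that, like \eqref{eq:JK}, use the data only through $e$.

\begin{assumption}
No covariate is a descendant of a treatment, and $0<e<1$.
\end{assumption}

\section{Joint Divergence Bounds between Observational and Interventional Distributions}

We use two radii. The first is defined for every generator and is based on the rarer of the events $\{A=a\}$ and $\{A\ne a\}$.

\begin{definition}[\textbf{Shared Radius}]\label{def:radius}
For a random variable $R$, let $R^\circ=R$ if $e\le1/2$, and $R^\circ=(1-eR)/(1-e)$ otherwise. For $\tau\in[0,1]$,
\[
B_f(e,\tau)\triangleq\sup\big\{\E f(R):\ 0\le R\le 1/e,\ \ \E R=1,\ \ \E\ell(R^\circ)\le\tau L\big\}.
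\]
\end{definition}

This is a moment problem on an interval, and it does not involve the diagram. The second radius is $B_f(e^\tau)$. It applies to the following generators.

\begin{definition}[\textbf{Admissible Generator}]
Let $b_f(y)\triangleq B_f(\exp(-y))$ for $y\in\mathbb R$. We call $f$ \emph{admissible} if for each $y_0>0$ there is $\gamma$ such that $b_f(y)\le b_f(y_0)+\gamma(y-y_0)$ for all $y\in\mathbb R$.
\end{definition}

\begin{theorem}[\textbf{Joint f-Divergence Bound}]\label{thm:main}
The following hold in every model on $\mathcal G$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item There is a share vector $t$ such that, for all $i$ and all generators $f$,
\begin{equation}\label{eq:general}
D_f(P_i\|Q_i)\le B_f\big(e,t(S_i)\big).
\end{equation}
\item There is a share vector $t$ such that, for all $i$ and all admissible $f$,
\begin{equation}\label{eq:closed}
D_f(P_i\|Q_i)\le B_f\big(e^{t(S_i)}\big).
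\end{equation}
\end{enumerate}
The map $\tau\mapsto B_f(e,\tau)$ is concave and nondecreasing, tends to $B_f(e,0)=0$ as $\tau\to0$, and satisfies $B_f(e,1)=B_f(e)$. Unless $f$ is affine on $[0,1/e]$, we have $B_f(e,\tau)<B_f(e)$ for all $\tau<1$.
\end{theorem}

Replacing $t(S_i)$ by $1$ recovers \eqref{eq:JK}. Part (b) says that the propensity factors as $e=\prod_s e^{t_s}$, and that each outcome obeys \eqref{eq:JK} with only the factors of its own confounders. The selection mechanism itself need not factor. The shares are unknown, but maximizing over the simplex gives bounds that depend only on $\mathcal G$ and $e$.

\begin{corollary}\label{cor:avg}
The KL, Hellinger and JS generators are admissible, while those of TV and $\chi^2$ are not. For TV,
\begin{equation}\label{eq:tv}
\frac{m}{2e}\min\{1,\sqrt{\tau L}\}\le B_{\mathrm{TV}}(e,\tau)\le\min\Big\{1-e,\ \frac me\sqrt{\tau L/2}\Big\}.
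\end{equation}
If each source confounds at most $k\le d$ outcomes, then
\[
\frac1d\sum_{i=1}^dD_f(P_i\|Q_i)\le
\begin{cases}B_f(e,k/d)&\text{for every }f,\\ B_f(e^{k/d})&\text{for admissible }f.\end{cases}
\]
\end{corollary}

For example, take $e=1/2$ and $k/d=1/100$. The bound on the average falls from $0.69$ to $0.0069$ for KL, from $0.29$ to $0.0035$ for Hellinger, and from $0.5$ to $0.059$ for TV.

\subsection{Exactness of the Closed Form}

\begin{theorem}[\textbf{Exact Region and Its Scope}]\label{thm:exact}\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every diagram, propensity $e$ and share vector $t$, some model attains equality in \eqref{eq:closed} for all $i$ and all generators. Hence, for admissible $f$ and any $\delta_1,\dots,\delta_d$, a model with $D_f(P_i\|Q_i)\ge\delta_i$ for all $i$ exists if and only if some share vector satisfies $B_f(e^{t(S_i)})\ge\delta_i$ for all $i$.
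\item If $f$ is not admissible, there is a model on a two-layer diagram in which no share vector satisfies \eqref{eq:closed} for all $i$.
\end{enumerate}
\end{theorem}

For admissible $f$, Thm.~\ref{thm:main}(b) therefore implies every valid upper bound, in terms of $\mathcal G$ and $e$, on a nondecreasing function of the $d$ divergences. Part (a) also shows when nothing can be gained: if one source confounds every outcome, all outcomes can attain \eqref{eq:JK} together.

\subsection{Sharpness for Every Generator}

For other generators the worst selection mechanism depends on $f$. Selection on a Poisson count, with a rate tuned to $f$, always comes within a constant of the radius.

\begin{theorem}[\textbf{Universal Sharpness}]\label{thm:allf}
There is an absolute constant $C$ with the following property. Let $\mathcal G$ be any diagram in which $A$ is a single vertex. For every generator $f$, propensity $e$, share vector $t$ and $\tau\in(0,1]$, some model satisfies
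\[
D_f(P_i\|Q_i)\ge B_f(e,\tau)/C\qquad\text{simultaneously for all $i$ with }t(S_i)\ge\tau .
\]
\end{theorem}

Below, $\asymp$ denotes equality up to absolute constant factors. When all $S_i$ are nonempty, define the fractional cover number
\[
\kappa\triangleq\min\Big\{\sum_sy_s:\ y\ge0,\ \sum_{s\in S_i}y_s\ge1\text{ for all }i\Big\}.
\]

\begin{corollary}\label{cor:allf}
Suppose that $A$ is a single vertex and all $S_i$ are nonempty. For every $f$:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item In every diagram, $\sup\min_iD_f(P_i\|Q_i)\asymp B_f(e,1/\kappa)$.
\item In every regular diagram of degree $k$, $\sup\frac1d\sum_iD_f(P_i\|Q_i)\asymp B_f(e,k/d)$.
\item In every diagram and for weights $w_i\ge0$, the upper bound $\max_t\sum_iw_iB_f(e,t(S_i))$ exceeds $\sup\sum_iw_iD_f(P_i\|Q_i)$ by a factor of at most $C'\log(2d)$, with $C'$ absolute.
\end{enumerate}
For admissible $f$, the three suprema equal $B_f(e^{1/\kappa})$, $B_f(e^{k/d})$ and $\max_t\sum_iw_iB_f(e^{t(S_i)})$.
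\end{corollary}

\subsection{Specialization for $\chi^2$ and Total Variation}

Exact values are also available for the two standard divergences that are not admissible. Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

\begin{proposition}\label{prop:special}\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item In every diagram and for weights $w_i\ge0$,
\[
\sup\sum_iw_iD_{\chi^2}(P_i\|Q_i)=\frac{1-e}{2e}\,\max_{s\in\cS}\sum_{i:\,s\in S_i}w_i .
\]
\item Let $A$ be a single vertex. Suppose that $S_1,\dots,S_d$ consist of $n$ disjoint nonempty sets, each repeated $d/n$ times. With $Z_p\sim\mathrm{Bin}(n,p)$,
\[
\sup\frac1d\sum_i\TV(P_i\|Q_i)=\frac1n\max_{p\in[0,1]}\min_{y\in\mathbb R}\Big\{y+\frac{\E(Z_p-np-y)_+}{e}\Big\}.
\]
This value is within $1/(en)$ of $\phi(\Phi^{-1}(e))/(2e\sqrt n)$.
\end{enumerate}
\end{proposition}

\section{From Joint Divergence Bounds to Causal Bounds}

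Let $w$ be a probability vector, and let each $\varphi_i$ take values in $[0,1]$. The target is $\theta\triangleq\sum_iw_i\E_{Q_i}[\varphi_i]$. An example is the mean outcome in a cluster under a cluster-level treatment. Its observational counterpart is $\mu\triangleq\sum_iw_i\E_{P_i}[\varphi_i]$. Define
\[
\Delta\triangleq\max_t\sum_iw_i\min\Big\{1-e,\ \frac me\sqrt{t(S_i)L/2}\Big\},
\]
which is a concave maximization over the share vectors.

\begin{theorem}[\textbf{Causal Interval and Its Optimality}]\label{thm:causal}\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item In every model, $|\theta-\mu|\le\Delta$. If $w_i=1/d$ and each source confounds at most $k$ outcomes, then $\Delta\le\frac me\sqrt{kL/(2d)}$.
\item There is an absolute $c>0$ such that the following holds for every two-layer diagram, every $w$ and every $e\le1/2$. Two models with binary outcomes and propensity $e$ have the same law of $(A,Y_1,\dots,Y_d)$, while their values of $\theta$, for $\varphi_i(y)=y$, differ by at least $c\Delta$.
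\end{enumerate}
\end{theorem}

In the setting of (b), even a method that uses the whole observed law cannot improve the worst-case width by more than a constant factor. For comparison, the ball \eqref{eq:JK} around $P_i$ contains every mixture $eP_i+(1-e)P'$. Applying it to each of $d$ nondegenerate binary outcomes thus gives an interval of width at least $1-e$, however large $d$ is.

The same mixtures show that \eqref{eq:JK} cannot bound the mean of an unbounded outcome. For such outcomes, taking $\varphi_i(y)=\Ind(y\le u)$ in (a) gives a uniform band for the pooled interventional distribution function, and hence bounds on its quantiles.

\section{Conclusion}

The propensity score limits the confounding of all outcomes together, and the diagram determines how this budget can be divided. We obtained the exact trade-off for admissible divergences and showed that its closed form holds for no others. For every $f$-divergence we obtained a radius that is attained up to an absolute constant. We have not determined whether the logarithm in Cor.~\ref{cor:allf}(c) is necessary. Our sharpness statements concern the worst observed law with a given propensity, and a particular observed law may allow narrower bounds.

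\appendix
\section{Proofs}

For a source $s$, write $\xi_s\triangleq(\epsilon_u)_{u\in s}$. For a set $S$ of sources, write $\xi_S\triangleq(\xi_s)_{s\in S}$. Outside Lemmas~\ref{lem:source} and~\ref{lem:realize}, probabilities in a causal model are conditional on $X=x$.

\subsection*{Proof of Thm.~\ref{thm:main}}

We begin with two lemmas.

\begin{lemma}[\textbf{Independent Sources}]\label{lem:source}
For almost every $x$, the following hold given $X=x$. The $\xi_s$ are independent. The event $\{A=a\}$ is determined by $\xi_\cS$. Each $Y_i(a)$ is a function of $\xi_{S_i}$ and the sources outside $\cS$, and $Y_i=Y_i(a)$ on $\{A=a\}$.
\end{lemma}

\begin{proof}
Substitute the structural equations recursively, stopping at $A\cup X$. This writes each $v$ as $G_v(A,X,\epsilon_{N(v)})$, where $G_v$ uses only those treatments and covariates that are proper ancestors of $v$.

Condition on the covariates one at a time, in topological order. No covariate has a treatment as an ancestor. So, given the earlier covariates, the next one is a function of a single $\xi_s$. Conditioning a product law on a function of one coordinate leaves a product law. Independence follows by induction.

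Induction over the treatments in topological order shows that, given $X=x$,
\[
\{A=a\}=\bigcap_{v\in A}\{G_v(a,x,\epsilon_{N(v)})=a_v\}.
\]
For $v\in Y_i$ we have $v(a)=G_v(a,x,\epsilon_{N(v)})$. The remaining claims follow from Def.~\ref{def:source}.
\end{proof}

\begin{lemma}[\textbf{Entropy Shares}]\label{lem:shares}
Let $E$ be an event determined by $\xi_\cS$, with probability $p\in(0,1)$. Let $P_i^E$ be the law of $Y_i(a)$ given $E$. Some share vector $t$ satisfies $\KL(P_i^E\|Q_i)\le t(S_i)\log(1/p)$ for all $i$.
\end{lemma}

\begin{proof}
This is the chain-rule argument behind Shearer's lemma. Let $\Pi=\bigotimes_s\Pi_s$ be the law of $\xi_\cS$, and let $\Pi'=\Pi(\cdot\mid E)$. Order $\cS$ and put
\[
h_s\triangleq\E_{\Pi'}\KL\big(\Pi'(\xi_s\in\cdot\mid\xi_{s'},\,s'<s)\,\big\|\,\Pi_s\big)\ge0 .
\]
By the chain rule, $\sum_sh_s=\KL(\Pi'\|\Pi)=\log(1/p)$. Fix $S\subseteq\cS$ and $s\in S$. Under $\Pi'$, the law of $\xi_s$ given the earlier sources in $S$ is a mixture of its laws given all earlier sources. By convexity and the chain rule, the KL divergence between the $S$-marginals of $\Pi'$ and $\Pi$ is therefore at most $\sum_{s\in S}h_s$.

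The sources outside $\cS$ are independent of $\xi_\cS$. Hence one Markov kernel carries the $S_i$-marginals of $\Pi'$ and $\Pi$ to $P_i^E$ and $Q_i$. Apply the data processing inequality and set $t_s=h_s/\log(1/p)$.
\end{proof}

\paragraph{Part (a).} Let $R_i\triangleq\Pr(A=a\mid Y_i(a))/e$. By Lemma~\ref{lem:source} and Bayes' rule, $R_i=(dP_i/dQ_i)(Y_i(a))$. Thus $0\le R_i\le1/e$, $\E R_i=1$ and $D_f(P_i\|Q_i)=\E f(R_i)$. Take $E=\{A=a\}$ if $e\le1/2$, and $E=\{A\ne a\}$ otherwise. Then $R_i^\circ=\Pr(E\mid Y_i(a))/m$, so Lemma~\ref{lem:shares} gives
\[
\E\ell(R_i^\circ)=\KL(P_i^E\|Q_i)\le t(S_i)L .
\]
Hence $R_i$ is feasible in Def.~\ref{def:radius} with $\tau=t(S_i)$.

\paragraph{Part (b).} For $r>0$ we have $r\,b_f(\log r)=f(r)+(r-1)f(0)$, and the right side vanishes at $r=0$. For any $P\ll Q$ with bounded density, it follows that
\begin{equation}\label{eq:rep}
D_f(P\|Q)=\E_P\big[b_f(\log(dP/dQ))\big].
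\end{equation}
Also $b_f(\log r)=f(0)+(f(r)-f(0))/r$ is nondecreasing in $r$, by convexity.

Apply Lemma~\ref{lem:shares} to $E=\{A=a\}$, and let $y_0=t(S_i)\log(1/e)$. If $y_0=0$, then $P_i=Q_i$ and \eqref{eq:closed} holds. Otherwise take $\gamma$ from the definition of admissibility. Since $b_f$ is nondecreasing, $\gamma\ge0$. By \eqref{eq:rep},
\[
D_f(P_i\|Q_i)\le b_f(y_0)+\gamma\{\KL(P_i\|Q_i)-y_0\}\le b_f(y_0)=B_f(e^{t(S_i)}).
\]

\paragraph{Properties of the radius.} The objective and constraints in Def.~\ref{def:radius} are linear and weakly continuous in the law of $R$ on the compact interval $[0,1/e]$. So the supremum is attained, and it is concave and nondecreasing in $\tau$. As $\tau\to0$, feasible laws converge to the point mass at $1$, which is the only feasible law at $\tau=0$. Hence $B_f(e,\tau)\to B_f(e,0)=0$.

The chord of $f$ over $[0,1/e]$ takes the value $B_f(e)$ at $1$, so $\E f(R)\le B_f(e)$. The law with mean one on $\{0,1/e\}$ attains this value and has $\E\ell(R^\circ)=L$. If $f$ is not affine on $[0,1/e]$, it lies strictly below its chord in the interior, so no other law attains $B_f(e)$. This proves the remaining claims. \hfill$\blacksquare$

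\subsection*{Proof of Cor.~\ref{cor:avg}}

For KL, $b_f(y)=y$. For Hellinger, $b_f(y)=1-\exp(-y/2)$. For JS, with $p=\exp(-y)$,
\[
b_f(y)=\tfrac12\{\log4+p\log p-(1+p)\log(1+p)\},\qquad b_f'(y)=\tfrac12p\log(1+1/p).
\]
The derivative increases in $p$ and so decreases in $y$. All three functions are concave, so these generators are admissible. For TV and $\chi^2$, $b_f$ equals $(1-\exp(-y))_+$ and $(\exp(y)-1)/2$. Both are bounded below and have positive derivative at each $y_0>0$. Their tangents therefore fall below them as $y\to-\infty$.

For \eqref{eq:tv}, note that $|R-1|=(m/e)|R^\circ-1|$. The upper bound follows from Pinsker's inequality and $B_{\mathrm{TV}}(e)=1-e$. For the lower bound, let $R^\circ=1\pm\min\{1,\sqrt{\tau L}\}$ with equal probabilities. This is feasible because $\ell(r)\le(r-1)^2$ and $1/m\ge2$.

Finally, $\frac1d\sum_it(S_i)\le k/d$. The averaged bounds follow from monotonicity and Jensen's inequality, using the supporting line of $b_f$ in the admissible case. \hfill$\blacksquare$

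\subsection*{Proof of Thm.~\ref{thm:exact}}

The next lemma carries a construction on independent sources into any diagram.

\begin{lemma}[\textbf{Realization}]\label{lem:realize}
For $s\in\cS$, let $\mu_s$ be a finitely supported or Poisson law on the nonnegative integers. There is a model on $\mathcal G$, and a value $x$ of positive probability, such that the following hold given $X=x$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The sources carry independent variables $Z_s\sim\mu_s$, $s\in\cS$.
\item $Y_i(a)$ is a one-to-one function of $(Z_s)_{s\in S_i}$.
\item Each $v\in A$ is any prescribed randomized function of the $Z_s$ for which $s$ meets $N(v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each treatment vertex $v$ is a source by itself. Let its noise consist of $Z_{\{v\}}$ and an independent uniform variable. For every other $s\in\cS$, give each vertex of $s$ an independent noise with mass function proportional to $\mu_s^{1/|s|}$. This function is summable for the stated laws. Give the vertices of the remaining sources the constant noise $0$.

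Let each $v\notin A\cup X$ output the list $\epsilon_{N(v)}$. Every vertex $v$ can compute its list, because $N(v)$ is the union of $\{v\}$ and the sets $N(u)$ over its parents $u\notin A\cup X$. Let each $v\in X$ output $1$ if the entries of $\epsilon_{N(v)}$ are all equal, and $0$ otherwise. Take $x=(1,\dots,1)$.

By Def.~\ref{def:source}, $X=x$ exactly when the noises agree within each source. Given this event, the common values $Z_s$ are independent, with mass functions proportional to $(\mu_s^{1/|s|})^{|s|}=\mu_s$. This gives (i) and (ii). A treatment vertex has access to its list and its uniform variable, which gives (iii).
\end{proof}

\paragraph{Part (a).} In Lemma~\ref{lem:realize}, take $Z_s\sim\mathrm{Bernoulli}(e^{t_s})$. Let $v\in A$ equal $a_v$ if and only if all the $Z_s$ available to it equal $1$. Then $\{A=a\}=\{Z_s=1\text{ for all }s\in\cS\}$, which has probability $e$. Put $p=e^{t(S_i)}$. The law $P_i$ is $Q_i$ conditioned on an event of probability $p$. Its density is $1/p$ on that event and $0$ elsewhere, so $D_f(P_i\|Q_i)=B_f(p)$. The equivalence follows from this and Thm.~\ref{thm:main}(b).

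\paragraph{Part (b).} Suppose that admissibility fails at $y_0>0$. Then some secant slope of $b_f$ from $y_0$ to the right exceeds some secant slope from $y_0$ to the left; otherwise any number separating the two sets of slopes would serve as $\gamma$. Hence there are $u<y_0<v$ and $\rho\in(0,1)$ with
\[
\rho u+(1-\rho)v=y_0,\qquad \rho b_f(u)+(1-\rho)b_f(v)>b_f(y_0).
\]
On four points, let $P=(1-\eta,\eta\rho,\eta(1-\rho),0)$. Define $Q$ by multiplying the first three masses by $\exp(-y_0)$, $\exp(-u)$ and $\exp(-v)$, and placing the remaining mass on the fourth point. That mass is positive for small $\eta>0$, because $y_0>0$. Then $\KL(P\|Q)=y_0$, while \eqref{eq:rep} gives $D_f(P\|Q)>b_f(y_0)$.

Take the two-layer diagram with $S_i=\{i\}$. Let $U_1,\dots,U_d$ be independent with law $Q$, and let $Y_i=U_i$. Choose laws $P^{(d)}\to P$ whose masses are multiples of $1/d$. Let $A=a$ exactly when the empirical law of $(U_1,\dots,U_d)$ is $P^{(d)}$. By symmetry, $P_i=P^{(d)}$ and $Q_i=Q$. The standard bound on the probability of a type class \citep[Thm.~11.1.4]{CT} gives
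\[
e\ge(d+1)^{-4}\exp\{-d\,\KL(P^{(d)}\|Q)\}.
\]
Every share vector has $t(S_i)\le1/d$ for some $i$. So \eqref{eq:closed} would imply
\[
D_f(P^{(d)}\|Q)\le b_f\big(\KL(P^{(d)}\|Q)+4\log(d+1)/d\big).
\]
As $d\to\infty$, the two sides tend to $D_f(P\|Q)$ and $b_f(y_0)$. The inequality therefore fails for large $d$. \hfill$\blacksquare$

\subsection*{Proof of Thm.~\ref{thm:allf}}

We first show that one value of the likelihood ratio controls the radius, and then build a selection rule that reaches this value. Until the last paragraph assume $e\le1/2$, so that $L=\log(1/e)$.

Adding a multiple of $r-1$ to $f$ changes neither the divergences nor the radius. We may thus assume $f\ge0$. Then $f$ is nonincreasing on $[0,1]$, and $f(r)/r$ is nondecreasing for $r\ge1$. Define
\[
\omega(r)\triangleq\frac1{\max\{1,\ r,\ \ell(r)/(\tau L)\}},\qquad M\triangleq\max_{0\le r\le1/e}f(r)\,\omega(r).
\]
Since $f(r)\le M\{1+r+\ell(r)/(\tau L)\}$ on $[0,1/e]$, taking expectations gives
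\begin{equation}\label{eq:3M}
B_f(e,\tau)\le3M .
\end{equation}

\begin{lemma}[\textbf{Poisson Selection}]\label{lem:poisson}
There is an absolute $c_0>0$ such that the following holds for $e\le1/2$, $\tau\in(0,1]$ and $r\in[0,1/e]\setminus\{1\}$. There are $\lambda>0$ and a probability law $\nu\le\Poi(\lambda)/e$ for which
\[
\alpha\triangleq\sum_{n\ge1}\nu(n)\{1-(1-\tau)^n\},\qquad\beta\triangleq1-\exp(-\lambda\tau)
\]
satisfy
\[
\alpha\ge r\beta\ \text{ and }\ \alpha\ge c_0\,r\,\omega(r)\quad\text{if }r>1;\qquad
\alpha\le r\beta\ \text{ and }\ \beta\ge c_0\,\omega(r)\quad\text{if }r<1 .
\]
\end{lemma}

\begin{proof}
Let $h(y)=1-\exp(-y)$. On $(0,1]$, $h(y)\ge y/2$. Also $h(y)/\sqrt y$ is increasing there, because $yh'(y)/h(y)=y/(\exp(y)-1)>1/2$. Note that $\beta=h(\lambda\tau)$, and that $\alpha=\beta$ when $\nu=\Poi(\lambda)$.

We need one tail estimate. Let $q\ge1$ be an integer, and let $E$ be $\{n\ge q\}$ or $\{n\le q\}$. The law $\Poi(q)$ has median $q$ \citep{Choi}, so it gives $E$ probability at least $1/2$. Let $p$ be the probability of $E$ under $\Poi(\lambda)$. By data processing,
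\[
\lambda\ell(q/\lambda)=\KL(\Poi(q)\|\Poi(\lambda))\ge\tfrac12\log(1/p)-\log2 .
\]
Consequently,
\begin{equation}\label{eq:tail}
e\le1/16\ \text{ and }\ \lambda\ell(q/\lambda)\le L/4\quad\Longrightarrow\quad p\ge\sqrt e/4\ge e .
\end{equation}
In that case $\Poi(\lambda)$ conditioned on $E$ is an allowed choice of $\nu$.

\medskip\noindent\emph{Case 1: $e\le1/16$ and $r>1$.} Put
\[
\psi(y)=y-1+\exp(-y)=y^2\int_0^1(1-z)\exp(-zy)\,dz .
\]
Then $\ell(r)/r=\psi(\log r)$, and $\psi(2y)\le4\psi(y)$ for $y\ge0$. Let $q_0=\min\{1/\tau,\ L/(16\psi(\log r))\}$. Since $r\omega(r)=\min\{1,\tau L/\psi(\log r)\}$, we have $\tau q_0\ge r\omega(r)/16$.

If $q_0<1$, take $\lambda=-\log(1-e)$ and condition on $\{n\ge1\}$, which has probability $e$. Then $\alpha=\beta/e\ge r\beta$ and $\alpha\ge\tau\ge\tau q_0$.

If $q_0\ge1$, take $q=\lfloor q_0\rfloor$ and $\lambda=q/r^2$. Then $\lambda\ell(q/\lambda)=q\psi(2\log r)\le L/4$. By \eqref{eq:tail} we may condition on $\{n\ge q\}$. Since $q\tau\le1$,
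\[
\alpha\ge h(q\tau)\ge r\,h(q\tau/r^2)=r\beta,\qquad\alpha\ge q\tau/2\ge\tau q_0/4 .
\]

\medskip\noindent\emph{Case 2: $e\le1/16$ and $r<1$.} On $[0,1]$ we have $(1-r)^2/2\le\ell(r)\le(1-r)^2$. Let $\sigma=\max\{1-r,\sqrt\tau\}$. Because $L\ge1$,
\[
\omega(r)\le2\min\{1,\tau L/\sigma^2\}.
\]
If $\sigma\ge1/8$, take $\lambda=L$ and condition on $\{n=0\}$, which has probability $e$. Then $\alpha=0$ and $\beta\ge\frac12\min\{1,\tau L\}\ge\omega(r)/256$.

If $\sigma<1/8$, put $u=(1-\sigma)^3\ge2/3$ and $\lambda_0=\min\{1/\tau,\ L/(36\sigma^2)\}\ge4$. Take $q=\lfloor u\lambda_0\rfloor\ge1$ and $\lambda=q/u\in[\lambda_0/2,\lambda_0]$. Then $\lambda\ell(u)\le9\lambda\sigma^2\le L/4$. By \eqref{eq:tail} we may condition on $\{n\le q\}$. Since $\tau\le\sigma$, we have $-\log(1-\tau)\le\tau/(1-\sigma)$. Using $\lambda\tau\le1$,
\[
\alpha\le1-(1-\tau)^q\le h\big((1-\sigma)^2\lambda\tau\big)\le(1-\sigma)\beta\le r\beta,
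\qquad\beta\ge\lambda_0\tau/4\ge\omega(r)/288 .
\]

\medskip\noindent\emph{Case 3: $1/16<e\le1/2$.} For propensities in $[1/16,1/2]$ and $r\in[0,16]$, we have $L\asymp1$ and $\ell(r)\asymp(r-1)^2$. Hence
\begin{equation}\label{eq:omega}
\omega(r)\asymp\min\{1,\tau/(r-1)^2\}.
\end{equation}
Let $\eta=(1/e-1)/15\in[1/15,1)$ and $r'=1+(r-1)/\eta\le16$.

If $r'<0$, then $1-r>1/15$, so $\omega(r)\asymp\tau$. Take $\lambda=L$ and condition on $\{n=0\}$. Then $\alpha=0$ and $\beta\asymp\tau$.

If $r'\ge0$, let $\lambda,\nu',\alpha'$ be given by Case 1 or 2 for the parameters $(1/16,\tau,r')$. Put $\nu=\eta\nu'+(1-\eta)\Poi(\lambda)$. Its density with respect to $\Poi(\lambda)$ is at most $1+15\eta=1/e$. We have $\alpha/\beta-1=\eta(\alpha'/\beta-1)$, which gives the required comparison of $\alpha$ with $r\beta$. Also $\alpha\ge\alpha'/15$, and $\beta$ is unchanged. The lower bounds follow from \eqref{eq:omega}, since $|r'-1|\asymp|r-1|$ and $r\le16$.
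\end{proof}

\paragraph{Construction of the model.} If $M=0$, the claim is trivial by \eqref{eq:3M}. Otherwise let $r\ne1$ attain $M$, and take $\lambda,\nu$ from Lemma~\ref{lem:poisson}. Apply Lemma~\ref{lem:realize} with $Z_s\sim\Poi(\lambda t_s)$. The single treatment vertex can compute $Z=\sum_{s\in\cS}Z_s\sim\Poi(\lambda)$. Let it equal $a$ with probability
\[
e\,\frac{d\nu}{d\Poi(\lambda)}(Z)\in[0,1].
\]
The propensity is $e$, and $Z\sim\nu$ given $A=a$. Given $Z$, the vector $(Z_s)$ is multinomial with cell probabilities $t$, whether or not we also condition on $A=a$.

Suppose $t(S_i)\ge\tau$. From $Y_i(a)$, recover the count $\sum_{s\in S_i}Z_s$. Keep each counted point independently with probability $\tau/t(S_i)$, and report whether any point is kept. Overall, each of the $Z$ points is kept independently with probability $\tau$. This kernel therefore sends $P_i$ to $\mathrm{Bernoulli}(\alpha)$ and $Q_i$ to $\mathrm{Bernoulli}(\beta)$. By data processing and $f\ge0$,
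\[
D_f(P_i\|Q_i)\ge\beta f(\alpha/\beta)\ge
\begin{cases}\alpha f(r)/r&\text{if }r>1,\\ \beta f(r)&\text{if }r<1.\end{cases}
\]
In both cases this is at least $c_0\omega(r)f(r)=c_0M$. By \eqref{eq:3M}, the theorem holds with $C=3/c_0$.

\paragraph{Propensities above one half.} The argument used $f$ only on $[0,1/e]$. For $e>1/2$, define $\tilde f(u)=f((1-(1-e)u)/e)$ on $[0,1/(1-e)]$. This function is continuous and convex, with $\tilde f(1)=0$ and $\tilde f(R^\circ)=f(R)$. Hence
\[
B_f(e,\tau)=B_{\tilde f}(1-e,\tau),\qquad D_f(P_i\|Q_i)=D_{\tilde f}\big(P_i^{\{A\ne a\}}\,\big\|\,Q_i\big).
\]
Apply the construction to $\tilde f$ and $1-e$, with $\{A\ne a\}$ as the selected event. \hfill$\blacksquare$

\subsection*{Proof of Cor.~\ref{cor:allf}}

(a) Rescaling the linear program for $\kappa$ gives $\max_t\min_it(S_i)=1/\kappa$. Apply Thms.~\ref{thm:main} and~\ref{thm:allf}.

(b) The upper bound is Cor.~\ref{cor:avg}. By double counting, the uniform vector on $\bigcup_iS_i$ has $t(S_i)=k/d$ for every $i$. Apply Thm.~\ref{thm:allf}.

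(c) Average a maximizing $t$ with a share vector that gives each $S_i$ mass at least $1/d$. The radius is concave, nondecreasing and zero at $0$, so the objective loses at most a factor $2$. Now all $t(S_i)$ lie in $[1/(2d),1]$, which is covered by at most $2+\log_2d$ intervals $[\tau,2\tau)$ with $\tau\le1$. Choose the interval whose outcomes contribute most. Apply Thm.~\ref{thm:allf} at its left endpoint, using $B_f(e,t(S_i))\le2B_f(e,\tau)$ for those outcomes.

For admissible $f$, the exact values follow from Thms.~\ref{thm:main}(b) and~\ref{thm:exact}(a), together with Cor.~\ref{cor:avg} and the share vectors in (a) and (b). \hfill$\blacksquare$

\subsection*{Proof of Prop.~\ref{prop:special}}

\paragraph{$\chi^2$-divergence.} We use the variance drop argument of \citet{MB}. Let $F=\Ind(A=a)/e$, which has variance $(1-e)/e$. Write $F-1=\sum_{\emptyset\ne T\subseteq\cS}F_T$ for its orthogonal (ANOVA) decomposition in the independent sources. By data processing,
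\[
2D_{\chi^2}(P_i\|Q_i)\le\mathrm{Var}\big(\E[F\mid\xi_{S_i}]\big)=\sum_{\emptyset\ne T\subseteq S_i}\E F_T^2 .
\]
In the weighted sum, each $T$ receives weight at most $\max_s\sum_{i:s\in S_i}w_i$. This gives the upper bound. It is attained by Thm.~\ref{thm:exact}(a), with $t$ concentrated on a maximizing source.

\paragraph{Total variation.} Choose sets $K_i$ with $\TV(P_i\|Q_i)=P_i(K_i)-Q_i(K_i)$. Let $g_j$ be the average of $\Pr(Y_i(a)\in K_i\mid\xi_\cS)$ over the outcomes in group $j$. By Lemma~\ref{lem:source}, $g_1,\dots,g_n$ are independent and take values in $[0,1]$. Put $H=\sum_jg_j$ and $p=\E H/n$. For every $y$,
\[
\frac nd\sum_i\TV(P_i\|Q_i)=\E[H-np\mid A=a]\le y+\frac{\E(H-np-y)_+}e\le y+\frac{\E(Z_p-np-y)_+}e .
\]
For the last step, Jensen's inequality lets us replace each $g_j$ by a Bernoulli variable with the same mean. Among sums of $n$ independent Bernoulli variables with a given mean, the binomial maximizes the expectation of every convex function \citep[Thm.~3]{Hoeffding}.

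Conversely, use Lemma~\ref{lem:realize} with one $\mathrm{Bernoulli}(p)$ source in each group and all other sources constant. Let $A=a$ on the upper tail of their sum $Z_p$, randomizing at the boundary value $z$ so that the tail has probability $e$. Then $\frac nd\sum_i\TV(P_i\|Q_i)\ge\E[Z_p-np\mid A=a]$. This equals the right side of the display at $y=z-np$.

For independent centered summands $W_j$ with total variance $\varsigma^2>0$, the Wasserstein-1 distance between their sum and $\mathcal N(0,\varsigma^2)$ is at most $\sum_j\E|W_j|^3/\varsigma^2$ \citep{Goldstein}. For $Z_p-np$ this is at most $1$. Replacing $Z_p-np$ by the normal variable thus changes the minimum over $y$ by at most $1/e$. For the normal variable the minimum is $\sqrt{np(1-p)}\,\phi(\Phi^{-1}(e))/e$. Maximize over $p$ and divide by $n$. \hfill$\blacksquare$

\subsection*{Proof of Thm.~\ref{thm:causal}}

(a) We have $|\theta-\mu|\le\sum_iw_i\TV(P_i\|Q_i)$. Apply \eqref{eq:general} and \eqref{eq:tv}. The second claim follows from $\frac1d\sum_i\sqrt{t(S_i)}\le\sqrt{k/d}$.

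(b) Assume $\Delta>0$ and let $t$ attain it. The source $\{A\}$ lies in no $S_i$, so we may take $t$ to be supported on the hidden roots. Define $z>0$ by $2\Phi(-z)=e$. In the models $+$ and $-$, let the $U_s$ be independent with laws $\mathcal N(\pm z\sqrt{t_s},1)$, and let $g_\pm$ be their joint densities. The mean vectors are at distance $2z$, so $g\triangleq\min\{g_+,g_-\}$ has integral $2\Phi(-z)=e$. With a binary treatment, set
\[
\Pr(A=a\mid U)=\frac{g(U)}{g_\pm(U)},\qquad Y_i=\Ind(A=a)\,\Ind\Big(\sum_{s\in S_i}\sqrt{t_s}\,U_s>0\Big).
\]
In both models the propensity is $e$, the density of $U$ given $A=a$ is $g/e$, and all outcomes vanish when $A\ne a$. The observed laws therefore agree. The targets differ by
\[
\theta_+-\theta_-=\sum_iw_i\big\{2\Phi\big(z\sqrt{t(S_i)}\big)-1\big\}.
\]
By concavity, $2\Phi(y)-1\ge\frac12\min\{1,y\}$ for $y\ge0$. The ratio $z/\sqrt L$ is positive and continuous for $e\in(0,1/2]$, and it tends to $\sqrt2$ as $e\to0$. It is therefore bounded below by an absolute constant. Since $m=e$, we obtain $\theta_+-\theta_-\ge c\Delta$. \hfill$\blacksquare$

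\end{document}
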